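\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Global Minimax Risk of Bias-Correction Term Estimation\\ for Arbitrary Kernels, with a Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how accurately one can estimate the bias-correction term (Riesz representer) of the average treatment effect when the propensity score is a smooth transform of a function in an RKHS ball. Existing analyses of Bregman divergence minimization give convergence rates under complexity conditions. We identify the minimax Bregman risk over the whole ball, including its leading constant. It equals an explicit trace functional $\Phi_n$ up to a factor $1+o(1)$ whenever $n\Phi_n/\log n\to\infty$. The bounds hold in finite samples, uniformly over bounded kernels and covariate distributions, and our estimator does not use the covariate distribution. The formula extends to unbounded kernels with exponential moments, where strict overlap fails. The logarithmic threshold is sharp: for a discrete covariate and any positive finite limit of $n\Phi_n/\log n$, we compute the minimax constant and find that it is strictly larger. We also show that penalized Bregman divergence minimization can have risk of order at least $n^{-3/4}$ under every choice of penalty level, while our estimator has risk $O(\log n/n)$.
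\end{abstract}

\section{Introduction}
We study how well the weights that remove confounding bias from estimators of the average treatment effect (ATE) can be learned from data.

\subsection{The bias-correction term and its estimation}
Let $(X_i,D_i,Y_i)$, $i\le n$, be i.i.d.\ observations of covariates $X\sim P_X$, a treatment $D\in\{0,1\}$, and an outcome $Y$. With the propensity score $e_0(x)=P(D=1\mid X=x)$, the \emph{bias-correction term} is
\[
h_0(d,x)=\frac{d}{e_0(x)}-\frac{1-d}{1-e_0(x)}.
\]
Under unconfoundedness, the ATE equals $\E[h_0(D,X)Y]$. Both inverse probability weighting and its augmented version (AIPW) need an estimate of $h_0$.

For a convex function $g$, put $\br_g(s,t)=g(s)-g(t)-g'(t)(s-t)$ and
\[
\BR_g(h_0\mid h)=\E\big[\br_g\big(h_0(D,X),h(D,X)\big)\big].
\]
Kato (2025) observes that, up to a constant, this divergence is the mean of
\begin{equation}\label{eq:emp}
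\widehat{\BR}_g(h)=\frac1n\sum_{i=1}^n\Big\{g'(h_i)h_i-g(h_i)-g'\big(h(1,X_i)\big)+g'\big(h(0,X_i)\big)\Big\},\qquad h_i=h(D_i,X_i).
\end{equation}
That paper models $h$ as a transform of a function $f$ in a reproducing kernel Hilbert space (RKHS) and minimizes $\widehat{\BR}_g+\lambda\|f\|^2$. Its Theorem~4.1 bounds the squared $L_2$ error by $O_P(\lambda^{1/2})$ for slowly vanishing $\lambda$. The theorem assumes strict overlap, a globally strongly convex $g$ with bounded $g''$, and bracketing entropy $O(\delta^{-\gamma})$ with $\gamma<2$. Its proof, which follows Kanamori et al.\ (2012), can give at best the order $n^{-2/(2+\gamma)}$. This is the theorem that we improve.

Other analyses of Riesz representers and density ratios also concern rates. They include critical-radius bounds (Chernozhukov et al., 2021), adaptive RKHS rates (Zellinger et al., 2023), and rates for unbounded ratios (Xu et al., 2025; Liu et al., 2026).

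Exact constants go back to Pinsker (1980) for Gaussian sequences. Efromovich (1996) obtains them for regression with general response distributions under classical smoothness conditions. Lu et al.\ (2024) obtain them for inner product kernels with uniform covariates on a sphere. For general designs, the closest results are those of Pathak et al.\ (2024) and Liu et al.\ (2025); see also Juditsky and Nemirovski (2018). They treat linear models with quadratic loss. The first two characterize the minimax risk up to a constant factor through trace maximization problems of the type \eqref{eq:Psi} below. In our problem, the curvature of the loss and the Fisher information both depend on the unknown function, and the associated operators need not commute.

\subsection{Our contributions}
This study makes four contributions.

First, we determine the minimax risk with its leading constant (Theorem~\ref{thm:main}). The result concerns the entire RKHS ball, without localization around a given function. It requires no condition on entropy, eigenvalues, eigenfunctions, or the covariate distribution, all of which may change with $n$. It covers the Kullback--Leibler (KL) and tailored losses, which are not globally strongly convex.

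Second, we remove strict overlap for logistic models (Theorem~\ref{thm:weak}).

Third, we show that the range of validity of the formula cannot be enlarged (Theorem~\ref{thm:window}). When the risk is of order $\log n/n$, a quadratic approximation of the loss can give the wrong constant. We compute the correct one for a discrete covariate.

Fourth, we show that the gain over penalized Bregman divergence minimization can be a power of $n$, even under the entropy condition of Kato (2025) (Proposition~\ref{prop:pen}).

\section{Minimax Bregman risk}
\subsection{Model}
Let $\F$ be a separable Hilbert space and $\phi\colon\mathcal X\to\F$ a measurable feature map. Write $f(x)=\langle f,\phi(x)\rangle$. For an RKHS with kernel $k$, we take $\phi(x)=k(x,\cdot)$. Let $\F_R=\{f:\|f\|\le R\}$ and $\I=[-R,R]$. The model is $e_0(x)=\sigma(f_0(x))$ with $f_0\in\F_R$. Put
\[
p_1=\sigma,\quad p_0=1-\sigma,\quad \eta_1=1/p_1,\quad \eta_0=-1/p_0,\quad h_f(d,x)=\eta_d(f(x)).
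\]

\begin{assumption}\label{asm}
(i) $\|\phi(x)\|\le1$ for all $x$. (ii) $\sigma\colon\I\to(0,1)$ is twice continuously differentiable, and $\sigma'>0$. (iii) For $d=0,1$, the function $g$ is convex and differentiable on an open interval $G_d\supset\eta_d(\I)$, and $g''$ is positive and Lipschitz on $\eta_d(\I)$.
\end{assumption}

Any bounded kernel satisfies (i) after rescaling $\phi$ and $R$. Let $L\ge2$ be a common upper bound for $R$, $1/R$, $1/p_d$, $\sigma'$, $1/\sigma'$, $|\sigma''|$, $g''$, $1/g''$, and the Lipschitz constant of $g''$, on the sets above. \emph{The letter $C$ denotes a quantity that may change from line to line and is at most an absolute power of $L$.} Define
\[
\M_n=\inf_{\widehat h}\ \sup_{f\in\F_R}\ \E_f\,\BR_g(h_f\mid\widehat h).
\]
The infimum is over all estimators based on $(X_i,D_i)_{i\le n}$ with $\widehat h(d,\cdot)\in G_d$. These estimators may use $P_X$.

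\subsection{Losses and Fisher information}
The curvature of the loss and the Fisher information of one observation at the index value $u$ are
\[
w=w_0+w_1,\qquad w_d(u)=\tfrac12p_d(u)\,g''(\eta_d(u))\,\eta_d'(u)^2,\qquad j(u)=\frac{\sigma'(u)^2}{p_0(u)p_1(u)}.
\]
For the logistic link, $j(u)=1/(2+2\cosh u)$. The three losses of Kato (2025) then satisfy Assumption~\ref{asm}(iii) for every $R$:
\begin{center}
\begin{tabular}{lll}
\hline
Loss & $g(t)$ & $w(u)$\\
\hline
Squared & $(t-1)^2$ & $2\cosh u-1$\\
KL & $|t|\log|t|-|t|$ & $(p_0(u)^2+p_1(u)^2)/2$\\
Tailored & $(|t|-1)\log(|t|-1)-|t|$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Under the squared loss, $\BR_g(h_0\mid h)$ is the squared $L_2$ error of $h$.

\subsection{The trace functional}
For a function $a\ge0$, let $T[a]=\E[a(X)\,\phi(X)\otimes\phi(X)]$. Put $T=T[1]$, $W_f=T[w\circ f]$, and $J_f=T[j\circ f]$. For $\Sigma\succeq0$ of finite rank and $Q\succeq0$, define
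\[
S(\Sigma,Q)=\Sigma^{1/2}\big(I+\Sigma^{1/2}Q\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.
\]
This is $(\Sigma^{-1}+Q)^{-1}$, computed on the range of $\Sigma$. With $\Sigma$ always of finite rank, set
\begin{align}
\Psi_n(W,J,\rho)&=\sup_{\Sigma\succeq0,\ \tr\Sigma\le\rho}\tr\big(W\,S(\Sigma,nJ)\big),\label{eq:Psi}\\
\Phi_n&=\sup_{f\in\F_R}\Psi_n\big(W_f,\,J_f,\,R^2-\|f\|^2\big).\label{eq:Phi}
\end{align}
Formula \eqref{eq:Phi} divides the squared radius between two uses. The part $\|f\|^2$ moves the propensity score to values at which errors are costly. The part $\tr\Sigma$ creates fluctuations that are hard to estimate.

Finally, let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $T$, padded with zeros if necessary. Define
\[
r_n=\min_{k\ge0}\Big(\frac kn+t_{k+1}\Big),\qquad \bar r_n=r_n+\frac{\log n}{n}.
\]
The quantity $r_n$ is the familiar order of the minimax risk over an ellipsoid (Donoho et al., 1990).

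\section{Estimation by balancing, centering, and smoothing}\label{sec:est}
Let $n\ge16$. We first define an estimator for fixed $\eps\in[1/n,1/4]$. Put
\[
m=\lceil\eps n\rceil,\qquad \bar n=n-m,\qquad \delta=\eps^{3/2},\qquad b=\lceil R^2/\delta^2\rceil,\qquad \Delta=6L^2\delta.
\]
Steps 1 and 2 use the first $m$ observations, and Step 3 uses the rest. Ties are broken measurably.

\paragraph{Step 1: a coarse fit by balancing.}
Let $\mathcal G$ consist of the functions $x\mapsto\delta\sum_{l=1}^b c_l\langle\phi(X_{i_l}),\phi(x)\rangle$, clipped to $\I$, where $i_l\le m$ and $c_l\in\{-1,0,1\}$. Let $\mathcal A$ consist of the subgroups $\{i\le m:v(X_i)-v'(X_i)>5L^2\delta\}$ with $v,v'\in\mathcal G$. Choose $\check f\in\mathcal G$ to minimize
\[
\mathrm{Imb}(v)=\max_{A\in\mathcal A}\Big\{\Big|\sum_{i\in A}\big(D_i-\sigma(v(X_i))\big)\Big|-2L\delta|A|\Big\}.
\]
Let $\Pi_x$ denote clipping to the interval $\I\cap[\check f(x)-\Delta,\check f(x)+\Delta]$.

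This step combines the perceptron cover of a Hilbert ball (Novikoff, 1962; Zhang, 2002) with comparison sets in the manner of Yatracos (1985). It locates $f_0(x)$ in a short interval for almost the whole population, so that the loss becomes nearly quadratic.

\paragraph{Step 2: a center of minimum norm.}
Let $\widehat t^{(m)}_k$ be the decreasing eigenvalues of $m^{-1}\sum_{i\le m}\phi(X_i)\otimes\phi(X_i)$, and write $\|f\|_m^2=m^{-1}\sum_{i\le m}f(X_i)^2$. Choose $\widehat k\ge0$ to minimize
\[
\omega_k=L\sqrt{(k+\log n)/m}+2L^2R\sqrt{\widehat t^{(m)}_{k+1}}.
\]
Let $\mathcal V$ be the span of the leading $\widehat k$ eigenvectors, and let $\Gamma'=\sigma$. Let $f^\circ$ minimize $\sum_{i\le m}\{\Gamma(f(X_i))-D_if(X_i)\}$ over $\F_R\cap\mathcal V$. Define $\bar f$ as the element of smallest norm in
\[
\{f\in\F:\|f-f^\circ\|_m\le\omega_{\widehat k}\}.
\]
Then $\|\bar f\|\le\|f^\circ\|\le R$. Put $\rho=R^2-\|\bar f\|^2$ and $\tilde f(x)=\Pi_x\bar f(x)$. Taking the smallest norm lets us subtract $\|\bar f\|^2$ from the squared radius, as \eqref{eq:Phi} requires.

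\paragraph{Step 3: minimax smoothing.}
For $i>m$, put $u_i=\tilde f(X_i)$. Define $Z\in\mathbb R^{\bar n}$, $V\colon\F\to\mathbb R^{\bar n}$, and a diagonal matrix $M$ by
\[
Z_i=\sqrt{j(u_i)}\Big(u_i-\bar f(X_i)+\frac{D_i-\sigma(u_i)}{\sigma'(u_i)}\Big),\quad (Vf)_i=\sqrt{j(u_i)}\,f(X_i),\quad M_{ii}=\sqrt{\frac{w(u_i)}{\bar n\,j(u_i)}}.
\]
Among $\bar n\times\bar n$ matrices with $\|H\|_{\rm op}\le1$, let $H$ minimize the linear minimax criterion
\begin{equation}\label{eq:crit}
\mathrm{Crit}(H)=\rho\,\|M(I-H)V\|_{\rm op}^2+\|MH\|_{\rm F}^2.
\end{equation}
Let $f^+$ minimize $\|M(V(f-\bar f)-HZ)\|$ over $\F_R$. The output is $\widehat h^{\eps}(d,x)=\eta_d(\Pi_xf^+(x))$.

\paragraph{Choice of $\eps$.}
Compute $\widehat r=\log n/n+\min_k(k/n+\widehat t^{(n)}_{k+1})$ from all $n$ covariates. Let $\widehat\eps$ be the largest integer power of $2$ not exceeding $\frac14(\log n/(n\widehat r))^{1/9}$. Since $\log n/n\le\widehat r\le2$, we have $\widehat\eps\in[1/n,1/4]$. Our estimator is $\widehat h_n=\widehat h^{\widehat\eps}$.

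\section{Estimation error analysis}
\subsection{Bounded kernels}
\begin{theorem}[Minimax Bregman risk]\label{thm:main}
Suppose that Assumption~\ref{asm} holds. For every $n\ge16$ and every $P_X$,
\[
\Phi_n-C\Phi_n^{4/5}n^{-1/5}\ \le\ \M_n\ \le\ \sup_{f\in\F_R}\E_f\,\BR_g(h_f\mid\widehat h_n)\ \le\ \Phi_n+C\Phi_n^{8/9}\Big(\frac{\log n}{n}\Big)^{1/9}+C\,\frac{\log n}{n}.
\]
Moreover, $r_n/C\le\Phi_n\le Cr_n$. Hence, along any sequence of problems with $L$ bounded and $n\Phi_n/\log n\to\infty$, both $\M_n$ and the maximal risk of $\widehat h_n$ equal $(1+o(1))\Phi_n$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To recover the classical rate, suppose that the unit ball has $L_2(P_X)$ entropy at most $A\delta^{-\gamma}$. Its image in $L_2(P_X)$ contains a $k$-dimensional ball of radius $\sqrt{t_k}$. A volume comparison gives $k\log2\le A(2/\sqrt{t_k})^\gamma$. Thus $t_k=O(k^{-2/\gamma})$, and the maximal risk of $\widehat h_n$ is $O(n^{-2/(2+\gamma)})$.

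Kato (2025) also allows $h_0=\zeta^{-1}(f_0(D,X))$ with a kernel $k$ on $\{0,1\}\times\mathcal X$. Our upper bound covers this model if $k$ is bounded, strict overlap holds, and $\zeta$ is $C^2$ with nonzero derivative. Take $\phi(x)=k((1,x),\cdot)$, set $\sigma=1/\zeta^{-1}$ on the values permitted by overlap, and extend $\sigma$ monotonically, changing the sign of the index if needed. The lower bound is for the model of Section~2.

\subsection{Unbounded kernels and weak overlap}
Because $C$ is polynomial in $L$, we can let the propensity score approach $0$ and $1$.

\begin{theorem}[No strict overlap]\label{thm:weak}
Let $\sigma$ be logistic, and let $g$ be the squared, KL, or tailored loss. Fix $R$, $\phi$, and $P_X$ such that $\E\exp(t\|\phi(X)\|)<\infty$ for all $t>0$. Then
\[
|\M_n-\Phi_n|\le n^{o(1)}\big(\Phi_n^{8/9}n^{-1/9}+n^{-1}\big).
\]
The same bound holds with $\M_n$ replaced by the maximal risk of $\widehat h_n$ computed from the truncated features in Appendix~\ref{app:weak}. In particular, $\M_n/\Phi_n\to1$ if $r_n\ge n^{-1+a}$ for some $a>0$ and all large $n$.
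\end{theorem}

An example is a Gaussian covariate in a Hilbert space with $\phi(x)=x$ and $t_k\asymp k^{-\alpha}$, $\alpha>1$. There, every nonconstant propensity score in the model violates strict overlap.

\subsection{The logarithmic threshold}
The condition $n\Phi_n/\log n\to\infty$ cannot be replaced by $n\Phi_n\ge A\log n$, however large the constant $A$ is. Let $\mathrm{kl}(u)$ be the KL divergence of $\mathrm{Bernoulli}(\sigma(u))$ from $\mathrm{Bernoulli}(1/2)$, and let $\ell(u)=2(\cosh u-1)$.

\begin{theorem}[Exact risk at the threshold]\label{thm:window}
Let $X$ be uniform on $\{1,\dots,q\}$ and $k(x,x')=\one[x=x']$. Use the logistic link and the squared loss, and fix $R$. Suppose that $q\to\infty$ and $n/(q\log q)\to c\in(0,\infty)$. Put
\[
u_c=\max\{u\in[0,R]:c\,\mathrm{kl}(u)\le1\},\qquad s_c=\lfloor R^2/u_c^2\rfloor.
\]
Then $n\Phi_n/\log n\to cR^2$ and
\[
\frac{\M_n}{\Phi_n}\ \longrightarrow\ \frac{s_c\,\ell(u_c)+\ell\big(\sqrt{R^2-s_cu_c^2}\big)}{R^2}\ >\ 1.
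\]
\end{theorem}

The proof is in Appendix~\ref{app:window}. The least favorable functions have a few spikes of fixed height that cannot be located, as in sparse normal means (Donoho and Johnstone, 1994). On these spikes the loss exceeds its quadratic approximation.

\subsection{Comparison with penalized Bregman divergence minimization}
\begin{proposition}[Polynomial gap]\label{prop:pen}
Let $\sigma$ and $g$ satisfy Assumption~\ref{asm}(ii)--(iii) for every radius, and fix $R$. Let $\mathcal X=\mathbb N$ and $k(x,x')=\one[x=x']$. There is a distribution $P_X$ under which the unit ball has bracketing entropy $O(\delta^{-7/4})$ and the following hold along an infinite sequence of sample sizes.
\begin{enumerate}
\item[(i)] The maximal risk of $\widehat h_n$ is $O(\log n/n)$.
\item[(ii)] Let $\widehat f$ be any stationary point on $\F$ of $\widehat{\BR}_g(h_f)+\lambda\|f\|^2$, where $\lambda\ge0$ may depend on the data. The maximal risk of $h_{\widehat f}$ is at least $c\,n^{-3/4}$ for a constant $c>0$.
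\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:pen}. Dhillon et al.\ (2013) observed a related gap between ridge and principal component regression in linear models.

\section{Examples}
\subsection{Sobolev balls}
For Sobolev balls, the operators in \eqref{eq:Phi} can be eliminated in the limit.

\begin{corollary}\label{cor:sob}
Let $\sigma$ and $g$ satisfy Assumption~\ref{asm}(ii)--(iii) for every radius. Let $\F=H^s([0,1]^K)$ for an integer $s>K/2$, with $\|f\|^2=\int f^2+\sum_{|\alpha|=s}\frac{s!}{\alpha!}\int(\partial^\alpha f)^2$. Suppose that $P_X$ has a positive continuous density $p$. Put $\nu=K/(2s)$ and
\[
\Theta(f)=\frac{v_K}{(2\pi)^K}\int\frac{w(f(x))^{1+\nu}}{j(f(x))}\,p(x)^\nu\,dx,
\]
where $v_K$ is the volume of the Euclidean unit ball. Then
\begin{equation}\label{eq:sob}
n^{2s/(2s+K)}\M_n\longrightarrow\sup_{f\in\F_R}\Big(\frac{(1+\nu)(R^2-\|f\|^2)}{\nu}\Big)^{\frac{\nu}{1+\nu}}\Big(\frac{\Theta(f)}{1+2\nu}\Big)^{\frac1{1+\nu}}.
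\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:sob}. The supremum over $f$ matters. For the logistic link and the squared loss, the value at $f\equiv R/2$ exceeds the value at $f\equiv0$ by a factor that grows exponentially in $R$.

\subsection{The AIPW estimator}
Let $\widehat\mu$ estimate the outcome regression $\mu_0$. The usual sufficient condition for efficiency of the cross-fitted AIPW estimator includes $\|\widehat h-h_0\|_2\|\widehat\mu-\mu_0\|_2=o_P(n^{-1/2})$ (Kato, 2025, Assumption~5.2). By Theorem~\ref{thm:main} with the squared loss, our estimator meets this requirement whenever $(nr_n+\log n)\|\widehat\mu-\mu_0\|_2^2=o_P(1)$.

\section{Conclusion}
This study replaced an RKHS convergence rate for the bias-correction term by a formula for the minimax risk, and found the threshold at which the formula stops being valid. The estimator uses the kernel and the radius $R$. Step~1 is an exhaustive search, whose size is polynomial in $n$ only for fixed $\eps$. Step~2 alone is convex and attains the order $\bar r_n$ (Lemma~\ref{lem:center} with $\eps=1/4$). We do not know whether the exact constant is attainable in polynomial time for every kernel.

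\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. \emph{Math. Methods Statist.} 4.
\item Birman, M. and Solomyak, M. (1980). \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}. AMS.
\item Chernozhukov, V., Newey, W., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.
\item Dhillon, P., Foster, D., Kakade, S. and Ungar, L. (2013). A risk comparison of ordinary least squares vs ridge regression. \emph{JMLR} 14.
\item Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99.
\item Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.
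\item Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. \emph{Ann. Statist.} 24.
\item Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46.
\item Kanamori, T., Suzuki, T. and Sugiyama, M. (2012). Statistical analysis of kernel-based least-squares density-ratio estimation. \emph{Machine Learning} 86.
\item Kato, M. (2025). Direct bias-correction term estimation for average treatment effect estimation. arXiv:2509.22122.
\item Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report.
\item Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
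\item Liu, Y., Zhang, H., Chen, Q. and Fang, C. (2025). Optimal algorithms in linear regression under covariate shift: on the importance of precondition. arXiv:2502.09047.
\item Lu, W., Ding, J., Zhang, H. and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.
\item Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127.
\item Novikoff, A. (1962). On convergence proofs on perceptrons. \emph{Proc. Symp. Math. Theory of Automata}.
\item Pathak, R., Wainwright, M. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
\item Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\item Tropp, J. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8.
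\item Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.
\item Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.
\item Zellinger, W., Kindermann, S. and Pereverzyev, S. (2023). Adaptive learning of density ratios in RKHS. \emph{JMLR} 24.
\item Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. \emph{JMLR} 2.
\end{list}}

\appendix

\section{Preliminary}
\subsection{Properties of the loss}
Under Assumption~\ref{asm}, the functions $w_d$ and $j$ are $C$-Lipschitz on $\I$ and take values in $[1/C,C]$. By Taylor's theorem, for $u,v,z\in\I$,
\begin{equation}\label{eq:taylor}
\big|p_d(u)\,\br_g(\eta_d(u),\eta_d(v))-w_d(z)(u-v)^2\big|\le C\big(|u-z|+|v-z|\big)(u-v)^2.
\end{equation}
Also, $\br_g(s,t)=\int_t^s(g'(y)-g'(t))\,dy$ is nondecreasing as $t$ moves away from $s$. Therefore, clipping an estimate to an interval that contains the truth never increases the loss.

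\subsection{Concentration of covariance operators}
We use the intrinsic-dimension Bernstein inequality (Minsker, 2017; Tropp, 2015, Theorem~7.7.1). Let $Y_i$ be independent centered self-adjoint random matrices with $\|Y_i\|\le B$, $\sum_i\E Y_i^2\preceq U$, and $\|U\|\le v$. For $t\ge\sqrt v+B/3$,
\begin{equation}\label{eq:bern}
P\Big(\Big\|\sum_iY_i\Big\|>t\Big)\le8\Big(1+\frac{\tr U}{v}\Big)\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).
\end{equation}
The cited form is one-sided and has $v=\|U\|$. Adding a rank-one term to $U$ and using both signs gives \eqref{eq:bern}. The inequality extends to compact operators on $\F$ by taking increasing finite-dimensional compressions.

\begin{lemma}\label{lem:conc}
Let $0\le a(\cdot)\le1$, $m\le n$, and $0<\eps\le1$. Put $A=T[a]$, and let $\widehat A$ be its empirical version from $m$ observations. With probability at least $1-1/n$,
\[
\widehat A\preceq(1+\eps)A+\mu I\quad\text{and}\quad A\preceq(1+\eps)\widehat A+\mu I,\qquad\text{where }\mu=\frac{100\log n}{\eps m}.
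\]
\end{lemma}
\begin{proof}
Let $s=\mu/\eps$ and $Y_i=(A+s)^{-1/2}\{a(X_i)\phi(X_i)\otimes\phi(X_i)-A\}(A+s)^{-1/2}$. In \eqref{eq:bern} we may take $B=1/s$, $U=(m/s)A(A+s)^{-1}$, and $v=m/s$. Then $\tr U/v\le1/s\le n$. With $t=m\eps/2$, the failure probability is at most $8(1+n)n^{-10}\le1/n$. Outside this event, $\pm(\widehat A-A)\preceq(\eps/2)(A+s)$, which gives both claims.
\end{proof}

\section{Basic inequalities}
All operators in this section are positive semidefinite. From the definition, $S(\Sigma,Q)\preceq\Sigma$, the map $Q\mapsto S(\Sigma,Q)$ is decreasing, and
\begin{equation}\label{eq:scale}
S(\Sigma,Q/c)\preceq c\,S(\Sigma,Q)\qquad(c\ge1).
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
(a) If $W\preceq\kappa J$ and $Q\succeq nJ$, then
\[
\tr\big(W\{S(\Sigma,Q)-S(\Sigma,Q+F)\}\big)\le(\kappa/n)\tr\big(F\,S(\Sigma,Q)\big).
\]
(b) Let $c\ge1$ and $\mu>0$. If $W'\preceq\kappa J'$, $W'\preceq cW+\mu I+E$, and $J\preceq c(J'+\mu I+E)$, then
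\[
\Psi_n(W',J',\rho)\le c^2\Psi_n(W,J,\rho)+(1+\kappa)\Big(\mu\rho+\frac{\tr E}{n\mu}\Big).
\]
\end{lemma}
\begin{proof}
(a) Write $S=S(\Sigma,Q)$. The difference equals $S^{1/2}\{I-(I+S^{1/2}FS^{1/2})^{-1}\}S^{1/2}\preceq SFS$. Moreover, $SWS\preceq(\kappa/n)SQS\preceq(\kappa/n)S$.

(b) Fix $\Sigma$ with $\tr\Sigma\le\rho$. Let $S_0,S_1,S_2$ be $S(\Sigma,Q)$ for $Q=nJ'$, $n(J'+\mu I)$, and $n(J'+\mu I+E)$, respectively. Each has trace at most $\rho$, and $S_2\preceq S_1\preceq I/(n\mu)$. By (a),
\[
\tr\big(W'(S_0-S_1)\big)\le\kappa\mu\rho,\qquad \tr\big(W'(S_1-S_2)\big)\le\kappa\tr E/(n\mu).
\]
Also $\tr(W'S_2)\le c\tr(WS_2)+\mu\rho+\tr E/(n\mu)$, and $S_2\preceq cS(\Sigma,nJ)$ by \eqref{eq:scale}. Add the three bounds.
\end{proof}

\begin{lemma}[Diagonal case]\label{lem:diag}
If $W$ and $J$ are diagonal in an orthonormal basis $(e_i)$, with entries $a_i$ and $b_i$, then
\[
\Psi_n(W,J,\rho)=\sup\Big\{\sum_i\frac{a_is_i}{1+nb_is_i}:s_i\ge0,\ \sum_is_i\le\rho\Big\}.
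\]
Consequently, $r_n/C\le\Phi_n\le Cr_n$ under Assumption~\ref{asm}.
\end{lemma}
\begin{proof}
Diagonal choices of $\Sigma$ give ``$\ge$''. For general $\Sigma$, put $s_i=\langle e_i,\Sigma e_i\rangle$. Since $J\succeq b_ie_i\otimes e_i$, the Sherman--Morrison formula gives $\langle e_i,S(\Sigma,nJ)e_i\rangle\le s_i/(1+nb_is_i)$. This gives ``$\le$''.

The operators $W_f$ and $J_f$ lie between $T/C$ and $CT$. Hence $\Phi_n\le C\Psi_n(T,T,R^2)\le C(k/n+t_{k+1})$ for every $k$. For the converse, take $f=0$ and $s_i=R^2/l$ for $i\le l$. This gives $\Phi_n\ge\min(t_l,l/n)/C$. Let $k$ be the largest index with $t_k\ge k/n$, or $k=0$ if there is none. Taking $l=k$ (when $k\ge1$) and $l=k+1$ yields $C\Phi_n\ge k/n+t_{k+1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Lower bound}
We use the van Trees approach to Pinsker's bound (Belitser and Levit, 1995; Gill and Levit, 1995). Fix $f$ and $\Sigma\ne0$ with $\|f\|^2+\tr\Sigma\le R^2$. Write $W=W_f$, $J=J_f$, and $\psi=\tr(WS(\Sigma,nJ))$. Let $0<\eps\le1/C$ with $C$ sufficiently large.

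\paragraph{The prior.}
Put
\[
f_1=(1-\eps)f,\qquad \Sigma_1=(1-\eps)^2S(\Sigma,\eps nJ+\eps^{-4}I),\qquad \theta=\Sigma_1^{1/2}z,
\]
where $z$ is standard Gaussian on the range of $\Sigma$. We have $\|\Sigma_1\|\le\eps^4$. Thus $\|f_1+\theta\|$ is $\eps^2$-Lipschitz in $z$, and its variance is at most $\eps^4$ by the Gaussian Poincar\'e inequality. Its mean is at most $(1-\eps)R$.

Choose a smooth function $\varphi$ with values in $[0,1]$ that equals $1$ on $[0,(1-\eps/2)R]$, vanishes on $[R,\infty)$, and has $|\varphi'|\le3/(\eps R)$. Let $\chi(z)=\varphi(\|f_1+\theta\|)$. Then $\|\nabla\chi\|\le C\eps$. By Chebyshev's inequality, $c_0:=\E\chi^2\ge1-C\eps^2\ge1/2$. Let the prior $\pi$ have density $\chi^2/c_0$ relative to the Gaussian law. Under $\pi$, the parameter $f_1+\theta$ lies in $\F_R$.

\paragraph{Information.}
For a unit vector $a$, the Fisher information of the prior of $z$ in direction $a$ is at most
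\[
c_0^{-1}\E\big(2\partial_a\chi-\chi\langle a,z\rangle\big)^2\le1+C\eps.
\]
So the prior of $\theta$ has information at most $(1+C\eps)\Sigma_1^{-1}$. The sample has information $nJ_{f_1+\theta}$. For every $x$, $\E_\pi|f_1(x)+\theta(x)-f(x)|\le C\eps$, and hence $\E_\pi J_{f_1+\theta}\preceq(1+C\eps)J$. On the range of $\Sigma$, the total information therefore satisfies
\[
\mathsf F\preceq(1+C\eps)\big(\Sigma^{-1}+nJ+\eps^{-4}I\big).
\]
Let $U$ be a bounded statistic, and let $\mathsf s_a$ be the derivative of the joint log density of $\theta$ and the data in a direction $a$ of $\theta$. Integration by parts gives $\E[(U-\theta(x))\mathsf s_a]=a(x)$, and $\E\mathsf s_a^2=\langle a,\mathsf Fa\rangle$. Apply the Cauchy--Schwarz inequality and optimize over $a$ to obtain
\begin{equation}\label{eq:vt}
\E(U-\theta(x))^2\ge(1-C\eps)\big\langle\phi(x),S(\Sigma,nJ+\eps^{-4}I)\phi(x)\big\rangle.
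\end{equation}

\paragraph{Reduction to quadratic loss.}
Given any estimator, clip $\widehat h(d,x)$ to $\eta_d(\I\cap[f_1(x)-\eps,f_1(x)+\eps])$. Write the result as $\eta_d(f_1(x)+U_d(x))$, so that $|U_d(x)|\le\eps$. If $|\theta(x)|\le\eps$, clipping does not increase the loss, and \eqref{eq:taylor} applies with $z=f(x)$. Otherwise, $(U_d(x)-\theta(x))^2\le4\theta(x)^4/\eps^2$. In both cases, with $u=f_1(x)+\theta(x)$,
\[
p_d(u)\,\br_g\big(\eta_d(u),\widehat h(d,x)\big)\ge(1-C\eps)\,w_d(f(x))\,(U_d(x)-\theta(x))^2-C\eps^{-2}\theta(x)^4.
\]
We have $\E_\pi\theta(x)^4\le6\eps^4\langle\phi(x),\Sigma_1\phi(x)\rangle$, and $\Sigma_1\preceq\eps^{-1}S(\Sigma,nJ)$ by \eqref{eq:scale}. So the last term has expectation at most $C\eps\psi$ after integration over $x$.

Sum over $d$, integrate over $x$, and use \eqref{eq:vt} and Lemma~\ref{lem:stab}(a):
\[
\M_n\ge(1-C\eps)\tr\big(WS(\Sigma,nJ+\eps^{-4}I)\big)-C\eps\psi\ge(1-C\eps)\psi-\frac{C}{n\eps^4}.
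\]
Taking the supremum over $f$ and $\Sigma$ gives $\M_n\ge(1-C\eps)\Phi_n-C/(n\eps^4)$. After enlarging $C$, this also holds trivially for all larger $\eps$. If $\Phi_n>0$, choose $\eps=(n\Phi_n)^{-1/5}$. \qed

\subsection{The first two steps of the estimator}
Fix $f_0\in\F_R$ and $\eps\in[1/n,1/4]$. Then $\eps n\le m\le2\eps n\le n/2$. Let $\xi_i=D_i-\sigma(f_0(X_i))$ and $\B=\{x:|\check f(x)-f_0(x)|>\Delta\}$.

\begin{lemma}\label{lem:coarse}
With probability at least $1-2/n$, we have $P_X(\B)\le C\eps^{-7}\log n/n$.
\end{lemma}
\begin{proof}
Start from $v=0$. Whenever $|f_0(X_i)-v(X_i)|>\delta$ for some $i\le m$, add $\pm\delta\phi(X_i)$ to $v$, with the sign of the discrepancy. Each update lowers $\|f_0-v\|^2$ by more than $\delta^2$, so there are at most $b$ updates. Hence some $v^*\in\mathcal G$ is within $\delta$ of $f_0$ at all $m$ points.

Put $z=(b+1)\log(3n)$. We have $|\mathcal A|\le(3m)^{2b}$. By Hoeffding's inequality conditional on the covariates, with probability at least $1-1/n$ we have $|\sum_{i\in A}\xi_i|\le\sqrt{|A|z}$ for all $A\in\mathcal A$. On this event,
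\[
\mathrm{Imb}(\check f)\le\mathrm{Imb}(v^*)\le\max_A\big(\sqrt{|A|z}-L\delta|A|\big)\le\frac{z}{4L\delta}.
\]
For $A=\{i\le m:\check f(X_i)-v^*(X_i)>5L^2\delta\}$, it follows that
\[
5L\delta|A|\le\sum_{i\in A}\big\{\sigma(\check f(X_i))-\sigma(v^*(X_i))\big\}\le4L\delta|A|+\frac{z}{2L\delta}.
\]
The same holds with $\check f$ and $v^*$ exchanged. Thus at most $z/\delta^2$ of the first $m$ covariates lie in $\B$.

We pass to the population by sample compression (Littlestone and Warmuth, 1986). Fix indices and signs defining some $v\in\mathcal G$, and condition on the selected covariates. Let $\beta_v=P_X(|v-f_0|>\Delta)$, and let $N_v$ count the first $m$ covariates in this set. At least $m-b$ covariates are independent of $v$. The binomial lower tail bound gives $(m-b)\beta_v\le2N_v+2z$ with probability at least $1-e^{-z}$. A union bound over the $(3m)^b$ choices makes this simultaneous with probability at least $1-1/n$. Therefore,
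\[
mP_X(\B)\le2z/\delta^2+2z+b\le C\delta^{-4}\log n.
\]
Since $\delta^{-4}=\eps^{-6}$ and $m\ge\eps n$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:center}
Let $\theta=f_0-\bar f$. With probability at least $1-2/n$, we have $\|\theta\|^2\le\rho$ and $\int\theta^2\,dP_X\le C\bar r_n/\eps$.
\end{lemma}
\begin{proof}
Condition on the first $m$ covariates and write $k=\widehat k$. Let $f^*$ be the orthogonal projection of $f_0$ onto $\mathcal V$. Then $f^*\in\F_R$ and $\|f^*-f_0\|_m^2\le R^2\widehat t^{(m)}_{k+1}$. Let $\mathsf P$ be the projection of $\mathbb R^m$ onto the evaluation vectors of $\mathcal V$. For a standard Gaussian vector $\gamma$, Hoeffding's lemma gives
\[
\E e^{\|\mathsf P\xi\|^2}=\E e^{\sqrt2\langle\mathsf P\gamma,\xi\rangle}\le\E e^{\|\mathsf P\gamma\|^2/4}\le2^{k/2}.
\]
So $\|\mathsf P\xi\|^2\le k+\log n$ with probability at least $1-1/n$.

Put $v=f^\circ-f^*$. Optimality of $f^\circ$ gives $\sum_{i\le m}\{\sigma(f^\circ(X_i))-D_i\}v(X_i)\le0$. Since $1/L\le\sigma'\le L$,
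\[
L^{-1}\|v\|_m^2\le\big(m^{-1/2}\|\mathsf P\xi\|+L\|f^*-f_0\|_m\big)\|v\|_m.
\]
Hence $\|f^\circ-f_0\|_m\le\omega_k$. Thus $f_0$ belongs to the closed convex set whose element of smallest norm is $\bar f$. This implies $\langle\bar f,\theta\rangle\ge0$, so
\[
\|\theta\|^2\le\|f_0\|^2-\|\bar f\|^2\le\rho,\qquad \|\theta\|_m\le2\omega_k.
\]

Now apply Lemma~\ref{lem:conc} to $T$, with its accuracy parameter equal to $1$. It gives $\widehat t^{(m)}_l\le2t_l+100\log n/m$ for all $l$, so $\omega_k^2\le C\bar r_n/\eps$. It also gives $\int\theta^2\,dP_X\le2\|\theta\|_m^2+100R^2\log n/m$.
\end{proof}

\subsection{Upper bound}
Let $\Omega_1$ be the intersection of the events in Lemmas~\ref{lem:coarse} and \ref{lem:center}. It depends only on the first $m$ observations. Conditional on these observations, apply Lemma~\ref{lem:conc} to the remaining covariates, with the weights $w\circ\tilde f$, $w\circ\bar f$, and $j\circ\bar f$, each divided by $C$. Let $\Omega\subset\Omega_1$ be the event on which these three conclusions also hold. Then $P(\Omega)\ge1-7/n$.

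Let $\mathcal S$ be the $\sigma$-field generated by all covariates and $D_1,\dots,D_m$. It contains $\Omega$. We work on $\Omega$ and write
\[
\widehat W=V^*M^2V,\quad \widehat J=\frac{V^*V}{\bar n},\quad \widehat q=\frac1{\bar n}\sum_{i>m}\theta(X_i)^2,\quad \widehat\beta=\frac1{\bar n}\sum_{i>m}\one_\B(X_i).
\]
The first two are the empirical versions of $T[w\circ\tilde f]$ and $T[j\circ\tilde f]$. For $x\notin\B$, the clipping interval contains $f_0(x)$, so
\begin{equation}\label{eq:clip}
|\tilde f(x)-f_0(x)|\le\min\{2\Delta,|\theta(x)|\},\qquad |\tilde f(x)-\bar f(x)|\le|\theta(x)|.
\end{equation}

\paragraph{From the Bregman loss to an empirical quadratic loss.}
Off $\B$, use \eqref{eq:taylor} with $z=\tilde f(x)$, and note that $|\Pi_xf^+(x)-f_0(x)|\le|f^+(x)-f_0(x)|$. On $\B$, the loss is at most $C$. With $v=f^+-f_0$, we get
\[
\BR_g(h_{f_0}\mid\widehat h^\eps)\le(1+C\delta)\langle v,T[w\circ\tilde f]v\rangle+CP_X(\B).
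\]
On $\Omega$, $T[w\circ\tilde f]\preceq(1+\eps)\widehat W+C(\eps n)^{-1}(\log n)I$. Also $\|v\|\le2R$. The vector $MV(f^+-\bar f)$ is the Euclidean projection of $MHZ$ onto a closed convex set containing $MV\theta$. Hence $\langle v,\widehat Wv\rangle=\|MVv\|^2\le\|M(HZ-V\theta)\|^2$, and
\begin{equation}\label{eq:u1}
\BR_g(h_{f_0}\mid\widehat h^\eps)\le(1+C\eps)\|M(HZ-V\theta)\|^2+C\eps^{-7}\frac{\log n}{n}.
\end{equation}

\paragraph{Bias and variance.}
Given $\mathcal S$, the matrices $M$ and $H$ are fixed and the $Z_i$ are independent. Taylor's theorem gives $\E[Z\mid\mathcal S]=V\theta+y$ with $|y_i|\le C(u_i-f_0(X_i))^2$. By \eqref{eq:clip},
\[
y_i^2\le C\delta^2\theta(X_i)^2+C\one_\B(X_i),\qquad
\mathrm{Var}(Z_i\mid\mathcal S)=\frac{(p_0p_1)(f_0(X_i))}{(p_0p_1)(u_i)}\le1+C\delta+C\one_\B(X_i).
\]
The squared bias of $MHZ$ is at most $(1+\eps)\|M(I-H)V\theta\|^2+(1+1/\eps)\|MHy\|^2$. Using $\|\theta\|^2\le\rho$, $\|MH\|_{\rm op}^2\le C/\bar n$, and $\delta^2=\eps^3$, we obtain
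\begin{equation}\label{eq:u2}
\E\big[\|M(HZ-V\theta)\|^2\mid\mathcal S\big]\le(1+C\eps)\,\mathrm{Crit}(H)+C\eps^2\widehat q+C\eps^{-1}\widehat\beta.
\end{equation}

\paragraph{Duality.}
Let $\Sigma$ range over the positive semidefinite operators on the span of $\{\phi(X_i)\}_{i>m}$ with trace at most $\rho$. For any matrix $H'$,
\[
\mathrm{Crit}(H')=\max_\Sigma\ \tr\Big(M\big\{(I-H')V\Sigma V^*(I-H')^\top+H'H'^\top\big\}M\Big).
\]
The trace is convex in $H'$ and affine in $\Sigma$, and both feasible sets are compact and convex. By the minimax theorem, we may exchange the minimum and the maximum. Given $\Sigma$, put $A=V\Sigma V^*$ and take $H'=A(I+A)^{-1}$, which has norm at most $1$. The expression in braces becomes $A(I+A)^{-1}=VS(\Sigma,V^*V)V^*$. Therefore, by \eqref{eq:scale},
\begin{equation}\label{eq:u3}
\mathrm{Crit}(H)\le\Psi_{\bar n}(\widehat W,\widehat J,\rho)\le(1+4\eps)\Psi_n(\widehat W,\widehat J,\rho).
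\end{equation}

\paragraph{Return to the population.}
Put $a=C\eps^{-1}(\theta^2+\one_\B)$. By \eqref{eq:clip} and the Lipschitz bounds, pointwise,
\[
w\circ\tilde f\le(1+\eps)\,w\circ\bar f+a,\qquad j\circ\bar f\le(1+\eps)\,j\circ\tilde f+a.
\]
Let $E$ be the empirical version of $T[a]$ on the last $\bar n$ covariates. Then $\tr E\le C\eps^{-1}(\widehat q+\widehat\beta)$. Set $c=(1+\eps)^2$ and $\mu=C\eps^{-3}\log n/n$. On $\Omega$,
\[
\widehat W\preceq cW_{\bar f}+\mu I+E,\qquad J_{\bar f}\preceq c(\widehat J+\mu I+E),\qquad \widehat W\preceq C\widehat J.
\]
Since $\rho=R^2-\|\bar f\|^2$, definition \eqref{eq:Phi} gives $\Psi_n(W_{\bar f},J_{\bar f},\rho)\le\Phi_n$. Lemma~\ref{lem:stab}(b) now yields
\begin{equation}\label{eq:u4}
\Psi_n(\widehat W,\widehat J,\rho)\le(1+\eps)^4\Phi_n+C\eps^{-3}\frac{\log n}{n}+C\eps^2(\widehat q+\widehat\beta).
\end{equation}

\paragraph{Combining the bounds.}
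By \eqref{eq:u1}--\eqref{eq:u4} and $\Phi_n\le C\bar r_n$, on $\Omega$,
\[
\E\big[\BR_g(h_{f_0}\mid\widehat h^\eps)\mid\mathcal S\big]\le\Phi_n+C\Big(\eps\bar r_n+\eps^{-7}\frac{\log n}{n}+\eps^2\widehat q+\eps^{-1}\widehat\beta\Big).
\]
Off $\Omega$, the loss is at most $C$. Lemmas~\ref{lem:coarse} and \ref{lem:center} give $\E[\widehat\beta\,\one_{\Omega_1}]\le C\eps^{-7}\log n/n$ and $\E[\widehat q\,\one_{\Omega_1}]\le C\bar r_n/\eps$. Let $\mathcal R_\eps$ be the risk of $\widehat h^\eps$ conditional on $X_1,\dots,X_n$. Jensen's inequality gives
\begin{equation}\label{eq:fixed}
\E(\mathcal R_\eps-\Phi_n)_+\le C\Big(\eps\bar r_n+\eps^{-8}\frac{\log n}{n}\Big).
\end{equation}

\paragraph{The data-driven $\eps$.}
By Lemma~\ref{lem:conc}, $\widehat r/\bar r_n\in[1/101,101]$ with probability at least $1-1/n$. On this event, $\widehat\eps\in[\eps_*/16,\eps_*/2]$, where $\eps_*=(\log n/(n\bar r_n))^{1/9}$. This deterministic interval contains at most four admissible powers of $2$. Since $\widehat\eps$ depends only on the covariates, the risk of $\widehat h_n$ is $\E\mathcal R_{\widehat\eps}$. Summing \eqref{eq:fixed} over these values gives
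\[
\E\mathcal R_{\widehat\eps}\le\Phi_n+C\bar r_n^{8/9}(\log n/n)^{1/9}+C/n.
\]
Finally, $\bar r_n\le C\Phi_n+\log n/n$ by Lemma~\ref{lem:diag}. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
The moment condition provides numbers $1\le B_n=o(\log n)$ with $P(\|\phi(X)\|>B_n)\le n^{-4}$. Let $\phi'=\phi\,\one[\|\phi\|\le B_n]$, and mark all quantities for this feature map with a prime. Replacing $(\phi',R)$ by $(\phi'/B_n,RB_n)$ changes neither $\M_n'$ nor $\Phi_n'$. For the three losses, Theorem~\ref{thm:main} then applies with $L=e^{O(B_n)}=n^{o(1)}$. This proves the stated bound for the primed problem.

Uniformly over $f\in\F_R$, the quantities $w(f(x))$, $j(f(x))$, and the loss at $x$ of the guess $\eta_d(0)$ are at most $c_1e^{c_1\|\phi(x)\|}$ for a constant $c_1$. This envelope has all moments. By the Cauchy--Schwarz inequality, $\|W_f\|=O(1)$ and $\|W_f-W_f'\|+\|J_f-J_f'\|=O(n^{-2})$, uniformly in $f$. The identity
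\[
S(\Sigma,Q)-S(\Sigma,Q')=S(\Sigma,Q)(Q'-Q)S(\Sigma,Q')
\]
gives $|\Phi_n-\Phi_n'|=O(1/n)$.

Call an estimator \emph{restricted} if it takes values in $\eta_d([-RB_n,RB_n])$ on $\{\|\phi\|\le B_n\}$ and equals $\eta_d(0)$ elsewhere. Our estimator for the primed problem is restricted. In either problem, any estimator can be made restricted at an additional risk of $O(n^{-2})$. For a restricted estimator, the two losses are at most $n^{o(1)}$ and differ by $O(n^{-2})$. The two sample distributions differ by at most $n^{-3}$ in total variation. Its two risks therefore differ by $O(n^{-2})$, and so do $\M_n$ and $\M_n'$.

For the last claim, the lower bound in Lemma~\ref{lem:diag} uses only $f=0$ and does not use boundedness of $\phi$. Thus $\Phi_n$ is at least a constant times $r_n$. \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
Put $N=n/q$. Let $n_x$ be the number of observations in cell $x$, and let $\bar D_x$ be their treated fraction. Here $\|f\|^2=\sum_xf(x)^2$ and $w(0)=1$. The loss of guessing the index $0$ when the truth is $u$ is
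\[
\sum_dp_d(u)\big(\eta_d(u)-\eta_d(0)\big)^2=\frac1{p_0(u)}+\frac1{p_1(u)}-4=\ell(u).
\]
For $v>0$, define $F(v)=\sup\{\sum_i\ell(u_i):\sum_iu_i^2\le R^2,\ |u_i|\le v\}$. The function $t\mapsto\ell(\sqrt t)$ is increasing and convex and vanishes at $0$. Hence $F(v)=s\ell(v)+\ell(\sqrt{R^2-sv^2})$ with $s=\lfloor R^2/v^2\rfloor$. This function is continuous, and it exceeds $R^2$ because $\ell(u)>u^2$ for $u\ne0$. Since $\log n\sim\log q$, it suffices to prove $q\Phi_n\to R^2$ and $q\M_n\to F(u_c)$.

\paragraph{The functional.}
By Lemma~\ref{lem:diag}, $q\Phi_n$ is the supremum of $\sum_xw(f(x))s_x/(1+Nj(f(x))s_x)$ subject to $\|f\|^2+\sum_xs_x\le R^2$. Taking $f=0$ and $s_x=R^2/q$ gives $R^2-o(1)$. Conversely, at most $R^2/\eps^2$ cells have $|f(x)|>\eps$, and each contributes at most $C/N$. The other cells contribute at most $(1+C\eps)R^2$ in total. Let $N\to\infty$ and then $\eps\to0$.

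\paragraph{Upper bound.}
Fix $a>0$. Flag cell $x$ if $n_x\mathrm{KL}(\bar D_x\,\|\,1/2)>(1+a)\log q$. In flagged cells, estimate $f(x)$ by the logit of $\bar D_x$, clipped to $\I$. In other cells, estimate it by $0$.

If $f(x)=0$, Chernoff's bound shows that the cell is flagged with probability at most $2q^{-1-a}$, given $n_x$. If $|f(x)|\le\eps$, the likelihood ratio against $f(x)=0$ is at most $e^{\eps n_x}$. The probability of a flag is then at most $2q^{-1-a}\exp(N(e^\eps-1))$, which is $o(1/q)$ for small fixed $\eps$.

At most $R^2/\eps^2$ cells remain. In each of them, $n_x/N\to1$ and $\bar D_x-\sigma(f(x))\to0$ in probability, uniformly in $f$. Their expected loss when flagged is therefore $o(1)$. Those with $c\,\mathrm{kl}(f(x))>1+2a$ are flagged with probability tending to one. Uniformly over $\F_R$, $q$ times the risk is thus at most
\[
\sum_x\ell(f(x))\,\one\big[c\,\mathrm{kl}(f(x))\le1+2a\big]+o(1)\le F\big(u_{c/(1+2a)}\big)+o(1).
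\]
Let $a\to0$.

\paragraph{Lower bound.}
Fix heights $u_1,\dots,u_s\in(0,u_c)$ with $\sum_iu_i^2\le R^2$. Form $s$ disjoint groups of $q'=\lfloor q/s\rfloor$ cells. Independently in each group, place the corresponding height at a uniformly random cell. Set $f=0$ elsewhere.

Consider a group with height $u$ and location $x_*$. Let $\Lambda_x$ be the likelihood ratio of the treatments in cell $x$ for $u$ against $0$. The posterior probability of location $x$ is $\pi_x=\Lambda_x/\sum_y\Lambda_y$, where the sum runs over the group. Choose $a>0$ with $c\,\mathrm{kl}(u)<1-a$. By the law of large numbers, $P(\Lambda_{x_*}\le q^{1-a})\to1$.

Given the covariates and $x_*$, the variables $\Lambda_y\one[\Lambda_y\le q^{1-a}]$ for $y\ne x_*$ are independent, with variances at most $q^{1-a}$. Their conditional means are $P_u(\Lambda_y\le q^{1-a}\mid n_y)$. These are at most $1$ and have a common expectation that tends to $1$. By Markov's and Chebyshev's inequalities, $\sum_y\Lambda_y\ge q'/2$ with probability tending to one. Hence $\E\sum_x\pi_x^2=\E\pi_{x_*}\to0$.

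Put $A=\pi_xp_d(u)$ and $B=(1-\pi_x)/2$. The smallest posterior loss in cell $x$ and arm $d$ is
\[
\frac{AB}{A+B}\big(\eta_d(u)-\eta_d(0)\big)^2\ge A\big(\eta_d(u)-\eta_d(0)\big)^2-C\pi_x^2.
\]
Summing over arms, cells, and groups gives $q\M_n\ge\sum_i\ell(u_i)-o(1)$. The supremum over the heights is $F(u_c)$. \qed

\section{Proof of Proposition~\ref{prop:pen}}\label{app:pen}
In this section, constants depend on $\sigma$, $g$, and $R$. Let $q_1=8$ and $q_{l+1}=8^{q_l}$. Take one cell of mass $\kappa2^{-i}$ for each $i\ge1$. For each $l\ge1$, take a block of $q_l$ cells, each of mass $\kappa q_l^{-4/3}$. Here $\kappa\in(0,1)$ is the normalizing constant. Label all cells in decreasing order of mass. Then $P_X(\{x\})=O(x^{-4/3})$.

\paragraph{Entropy.}
For $\|f\|\le1$ and $\delta<1$, round each $f(x)$ toward zero to a multiple $v(x)$ of $\delta x^{1/8}$. The bracket $v(x)\pm\delta x^{1/8}$ contains $f$ and has $L_2(P_X)$ size $O(\delta)$. If $v$ has $s$ nonzero entries, then $\delta^2\sum_{x\le s}x^{1/4}\le1$, so $s=O(\delta^{-8/5})$. Each such entry has position at most $\delta^{-8}$ and at most $2/\delta$ possible values. The bracketing entropy is thus $O(\delta^{-8/5}\log(3/\delta))=O(\delta^{-7/4})$.

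\paragraph{Part (i).}
Let $q=q_l$ and $n=q^{4/3}$. The eigenvalues of $T$ are the cell masses, and only $O(\log n)$ of them exceed $\kappa/n$. Hence $r_n=O(\log n/n)$, and Theorem~\ref{thm:main} applies.

\paragraph{Part (ii).}
Let $f_0$ equal $R$ on the geometric cell $x_*$ of mass $\kappa/q$ and vanish elsewhere. Define $n_x$ and $\bar D_x$ as in Appendix~\ref{app:window}. Differentiating \eqref{eq:emp} shows that a stationary point, with values $u_x=\widehat f(x)$, satisfies
\begin{equation}\label{eq:stat}
\frac{n_x}{n}\,\frac{w(u_x)}{\sigma'(u_x)}\big(\sigma(u_x)-\bar D_x\big)+\lambda u_x=0,
\end{equation}
where the first term is zero if $n_x=0$.

Each cell of block $l$ has $n_x=1$ with probability at least $\kappa/3$. So with probability at least $\kappa/6$, at least $\kappa q/6$ of these cells have $n_x=1$. By Markov's inequality, $n_{x_*}/n\le12/q$ with probability at least $1-\kappa/12$. Both events hold with probability at least $\kappa/12$. Assume that they do.

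If $u_{x_*}\notin[R/2,2R]$, cell $x_*$ contributes at least $c/q$ to the loss. Otherwise, \eqref{eq:stat} at $x_*$ forces $\lambda=O(1/q)$. For each block cell with $n_x=1$, we have $\bar D_x\in\{0,1\}$, so \eqref{eq:stat} gives $|u_x|\ge\min(R,cq/n)$. For large $l$, these cells together contribute at least $c\,(q/n)(q/n)^2=c/q$. In both cases, the loss is at least $c\,n^{-3/4}$. \qed

\section{Proof of Corollary~\ref{cor:sob}}\label{app:sob}
By Sobolev embedding, the kernel is bounded and $\F_R$ is uniformly bounded and equicontinuous. By Theorem~\ref{thm:main}, it suffices to prove \eqref{eq:sob} for $\Phi_n$.

Given $\eps>0$, partition $[0,1]^K$ into small congruent cubes $Q$. Choose them so that, for every $f\in\F_R$, the functions $p\cdot(w\circ f)$ and $p\cdot(j\circ f)$ are within a factor $1+\eps$ of positive step functions from a finite list. Denote the values of these step functions by $a_Q$ and $b_Q$. By \eqref{eq:scale}, the replacement changes $\Psi_n$ by a factor of at most $(1+\eps)^2$.

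For given quadratic forms, $\Psi_n$ increases when the Hilbert space is enlarged. It therefore lies between its values for $\bigoplus_QH_0^s(Q)$ and $\bigoplus_QH^s(Q)$. In either space the two forms are simultaneously diagonal, with entries $a_Q\tau_i$ and $b_Q\tau_i$. Here $\tau_i$ are the eigenvalues of $\int_Qv^2$ relative to the Sobolev norm on $Q$. In both cases, Weyl's law (Birman and Solomyak, 1980) states that
\[
\#\{i:\tau_i>t\}\sim v_K(2\pi)^{-K}|Q|\,t^{-\nu}\qquad(t\to0).
\]
For $\rho>0$, Lagrange duality for the concave program in Lemma~\ref{lem:diag} gives
\[
\Psi_n=\inf_{t>0}\Big\{t\rho+\frac1n\sum_Q\frac{a_Q}{b_Q}\sum_i\Big(1-\sqrt{t/(a_Q\tau_i)}\Big)_+^2\Big\}.
\]
Put $\bar\Theta=v_K(2\pi)^{-K}\sum_Q|Q|\,a_Q^{1+\nu}/b_Q$. By Weyl's law, as $t\to0$ the double sum is asymptotic to
\[
\bar\Theta\,t^{-\nu}\int_0^1\big(1-y^{1/(2\nu)}\big)^2dy=\frac{\bar\Theta\,t^{-\nu}}{(1+\nu)(1+2\nu)}.
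\]
Minimizing over $t$ yields
\[
n^{1/(1+\nu)}\Psi_n\longrightarrow\Big(\frac{(1+\nu)\rho}{\nu}\Big)^{\nu/(1+\nu)}\Big(\frac{\bar\Theta}{1+2\nu}\Big)^{1/(1+\nu)}.
\]
The convergence is uniform over the finite list of step functions. It is also uniform over $\rho\in[0,R^2]$, because $\Psi_n$ is monotone in $\rho$ and the limit is continuous. Finally, $\bar\Theta$ is within a factor $(1+\eps)^{2+\nu}$ of $\Theta(f)$. Take the supremum over $f$ and let $\eps\to0$. \qed

\end{document}
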